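# Limits of Exploration Fusion in Distributed Actor-Critic Learning with Local Critics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus on the Actor parameters has been proposed as a way to fuse the experience of agents that explore different parts of a Markov decision process and keep their Critics private. We determine the worst-case accuracy of this fusion for the limit ODE, assuming tabular Gibbs policies, a common behavior policy and zero terminal values. The states lie on a ring of levels, each agent explores a window of at most $L$ levels, and $H=1/(1-\gamma)$ with $L\ge 8H$. If transitions run in both directions, then for every choice of windows and positive weights the ODE can converge from the uniform policy to a policy that loses $\Omega(\min\{H,H^3/L\})$ at some state. If they run in one direction, equal windows can lose $\Omega(\min\{H,H^2/L+H^4/L^2\})$, and every design can lose $\Omega(H^2/L)$. Once $L/H$ exceeds a logarithmic coverage factor, we match these bounds for all first-order critical policies, the second one up to that factor. The required window widths are thus of order $H^2$, $H^{3/2}$ and $H$, the last two up to logarithms. Below the first two thresholds, agents with equal windows can jointly lose almost half of the maximal return on a decision that each would learn correctly alone. Admitting negative weights makes the loss exponentially small in $L/H$.**

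## I. Introduction

A network of reinforcement learning agents may be able to solve a problem that none of its members sees in full. Stanković, Beko, Stanković and Johansson [1] propose a distributed off-policy Actor-Critic algorithm in which every agent runs a private GTD(1) Critic and only Actor parameters enter the consensus. They derive its limit ordinary differential equation (ODE) and put the algorithm forward as a means of fusing complementary state explorations. Their evidence is a 15-state routing experiment in which each of ten agents is confined between its own starting and stopping states. Their theorems do not bound the quality of the fused policy.

A reward $L$ steps away is discounted by $\gamma^L$. One might therefore expect overlapping regions a few horizons wide to give a nearly optimal policy. We show that this fails for every choice of the positive weights available in [1], and we find the correct rates.

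### A. Main Contributions

The table gives the largest loss of value at a state, up to absolute constants and truncated at $H$. The quantity $\Lambda$ is logarithmic in $H$ and in the smallest stationary probability of the behavior chain.

| Transitions | Windows and weights | Lower bound (Theorem 1) | Upper bound (Theorem 3) |
|---|---|---|---|
| two-way | best positive design | $H^3/L$ | $H^3/L$ |
| one-way | equal windows | $H^2/L+H^4/L^2$ | $H^2/L+\Lambda H^4/L^2$ |
| one-way | best positive design | $H^2/L$ | $H^2/L$ |

The lower bounds are attained by the ODE trajectory that starts at the uniform policy. They hold even if the designer knows the transition probabilities. The upper bounds hold for every critical policy when $L\ge12H\Lambda$.

Theorem 2 shows that consensus can destroy a solution on which all agents agree. Theorem 4 shows that the obstruction is the positivity of the weights: an inclusion-exclusion design has exponentially small loss.

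All results concern the ODE under assumptions (A1)–(A3) below. They do not contradict the particular experiment in [1].

### B. Related Work

The closest work is that of Zeng *et al.* [3], who study decentralized policy gradients over environments with overlapping state sets. They exhibit a suboptimal stationary point, and prove global optimality when the agents' distribution mismatch ratios coincide. For a single tabular task, softmax gradient ascent is globally convergent [4]. Poor local optima also occur with restricted policy classes [5] and decentralized product policies [6]. The effect of sharing Critics on sampled updates is studied in [7].

In our setting the task is the same for all agents and the policy class is unrestricted. Only the explored regions differ. We know of no earlier bounds that relate the loss of policy consensus to their size.

Schemes that exchange *value* estimates can exploit complementary coverage [8], [9]. Exponential accuracy in the lookahead or overlap is known for rolling-horizon control [10] and overlapping Schwarz methods [11].

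We use several existing ideas. Aggregating different time preferences causes time inconsistency [12], [13], which can make planning very inefficient [14]. Our upper bounds use the standard arguments for nearly greedy policies [15] and reduced discount factors [16]. The signed weights in Theorem 4 are the counting numbers of region-based approximations [17].

### C. Illustrative Example

Consider the roundabout in Fig. 1. At $X$ and $Y$ a vehicle either circles or leaves. The side lane runs back alongside the incoming main lane.

```
main lane --> o --1/2-------------> X --leave--> side lane
              |                    ^ |
              |             circle | v
              +--1/2--> [lot I] --> Y --leave--> [lot O] --> main lane
```
*Fig. 1. One unit of the two-way network.*

An agent's influence at a state is proportional to the discounted traffic that it sees arriving there. Agents that see far up the main lane therefore count for more at $X$ than at $Y$. The same agents see more of the rewards on the side lane. So the network values the side lane more highly at $X$ than at $Y$, by an amount of order $H^2/L$.

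Give the exit at $Y$ an intermediate value. Each state then prefers its own exit, even when circling pays a bonus of order $H^2/L$ per step. The forgone bonuses add up to order $H^3/L$.

### D. Paper Organization

Section II sets up the model. Section III proves the lower bounds, and Section IV the upper bounds. Section V concludes.

## II. Problem Formulation

### A. General Setting

Consider a finite Markov decision process (MDP) with state set $\mathcal S$, expected rewards in $[0,1]$ and discount factor $\gamma\ge0.9$. Put $H=1/(1-\gamma)\ge10$ and

$$\operatorname{loss}(\pi)=\max_s\,[V^*(s)-V^\pi(s)]\le H .$$

The second experiment of [1] is described there informally. We study the following model of exploration with starting and stopping states.

**(A1)** The agents use a common behavior policy. Its Markov chain is irreducible, with stationary distribution $\mu$. We write $\Lambda=1+\ln(H/\min_s\mu(s))$.

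**(A2)** Agent $i$ explores a region $\mathcal S_i\subseteq\mathcal S$. An episode ends, with terminal value zero and reset traces, when the state leaves $\mathcal S_i$. The next episode starts from the distribution with which the stationary behavior chain enters $\mathcal S_i$.

**(A3)** Each Critic is GTD(1), with linearly independent features that include a constant. The Actor is tabular, $\pi_w(a|s)\propto\exp(w_{s,a}/\tau_g)$, and all its parameters are shared.

Under (A2), the stationary distribution of agent $i$ is $\mu(\cdot\,|\,\mathcal S_i)$. Let $V_i^\pi$ and $Q_i^\pi$ be the values of the rewards collected at states of $\mathcal S_i$ before the first exit.

### B. Performance Criteria and Limit ODE

The mean GTD(1) update is $\Phi^TD(V_i^\pi-\Phi\theta)$, where $\Phi$ is the feature matrix and $D$ is the diagonal matrix of the stationary distribution. Its fixed point is thus the $D$-orthogonal projection of $V_i^\pi$ [2]. This projection preserves the mean because constants belong to the feature span.

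Hence, for all admissible Critic features, the limit ODE [1, Eq. (29)] is

$$\dot w=\nabla_wJ(\pi_w),\qquad J(\pi)=\sum_i q_i\sum_{s\in\mathcal S_i}\mu(s)V_i^\pi(s). \tag{1}$$

Here $q_i>0$ is the product of the agent's criterion weight and consensus weight, divided by $\mu(\mathcal S_i)$. By [1, Remark 4], the designer can choose these numbers freely.

Let $d_i(s)$ be the discounted occupancy of $s$ before exit from $\mathcal S_i$, starting from the restriction of $\mu$ to $\mathcal S_i$. The policy gradient formula gives

$$\frac{\partial J}{\partial\pi(a|s)}=\sum_{i:\,s\in\mathcal S_i}q_i\,d_i(s)\,Q_i^\pi(s,a). \tag{2}$$

A policy is *critical* if, at every state, it is supported on the actions that maximize (2). Every local maximizer of $J$ over the set of policies is critical.

With two actions, let $x\in(0,1)$ be the probability of one of them at a given state. Then (1) gives

$$\dot x=2\tau_g^{-2}\,x^2(1-x)^2\,\partial_xJ . \tag{3}$$

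If $\partial_xJ$ is eventually bounded below by a positive constant, then $x\to1$. If it is eventually bounded above by a negative constant, then $x\to0$. In particular, the limit of any convergent policy trajectory with two actions is critical.

### C. Levels and Designs

A *ring MDP* has its states partitioned into nonempty levels indexed by $\mathbb Z_n$. It is *two-way* if every transition changes the level by $-1$, $0$ or $1$. It is *one-way* if the change is always $0$ or $1$.

A *window* consists of all states on a cyclic interval of levels. A *design of width $L$* is a finite family of windows that covers the ring, each with at most $L$ levels and a positive weight $q_i$. The *equal design* consists of all $n$ windows with $L$ levels, each with weight $1/L$.

For ring MDPs we assume $L\ge8H$ and $n\ge4L$. Since $0.9^{10}\le\gamma^H\le e^{-1}$, we have

$$\gamma^H>\tfrac13,\qquad \gamma^{2L}\le10^{-6}H/L,\qquad H\gamma^n\le10^{-12}H^3/L^2 . \tag{4}$$

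## III. Lower Bounds

### A. Two Road Networks

For $\sigma\in\{-1,+1\}$ we define a network $\mathcal N_\sigma$ made of $n$ units. Unit $k\in\mathbb Z_n$ contains:

- a roundabout $X_k,Y_k$ and two parking lots $I_k,O_k$, all on level $k$;
- a main lane $R_{k,1},\dots,R_{k,n}$, with $R_{k,j}$ on level $k+j$;
- a side lane $B_{k,1},\dots,B_{k,2L}$, with $B_{k,j}$ on level $k+\sigma j$.

There are two actions, *circle* and *leave*, whose effects differ only on the roundabouts. Circling moves between $X_k$ and $Y_k$. Leaving moves from $X_k$ to $B_{k,1}$, and from $Y_k$ to $O_k$.

On a lane the state advances deterministically. From $B_{k,2L}$ it moves to the main-lane state of unit $k$ on the same level, called the junction. In a lot it stays with probability $\gamma$ and otherwise departs. Departures from $O_k$ go to $R_{k,1}$.

Call $X_k$ the *direct* state if $\sigma=-1$, and $Y_k$ if $\sigma=+1$. From $R_{k-1,n}$ the next state is the direct state of unit $k$ or $I_k$, each with probability $1/2$. Departures from $I_k$ go to the other state of the roundabout.

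Thus $\mathcal N_{-1}$ is two-way and $\mathcal N_{+1}$ is one-way. We take the uniform behavior policy, whose chain is irreducible. By flow balance, $\mu$ is proportional to

- $1$ on the roundabouts, and on the main lanes from the junction onward;
- $1/2$ on all other lane states;
- $H/2$ on the lots.

Each unit has mass at most $2n$, so $\Lambda\le1+\ln(4n^2H)=O(\log n)$. In this section we use the unnormalized masses, which only rescales time in (1).

### B. Reduction to Two Variables

Fix a design and a level $\ell$. Let $\mathbb E$ denote the average, with weights proportional to $q_i$, over the agents whose windows contain level $\ell$. Let $b^-$ and $b^+$ be the numbers of levels of such a window behind and ahead of $\ell$. Put $z^\pm=\gamma^{b^\pm}$. Let $z=z^-$ if $\sigma=-1$ and $z=z^+$ if $\sigma=+1$, and define

$$\bar z=\mathbb E z,\qquad C=-\sigma\operatorname{Cov}(z^-,z),\qquad g=\frac{\gamma}{1+\gamma}\in\Big[\frac9{19},\frac12\Big].$$

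We place rewards in unit $\ell$ only, using parameters $\varrho\in[0,H]$ and $v\in[0,H/3]$. Circling on its roundabout pays $\varrho/H$. Each side-lane state pays $1/3$, and each step in $O_\ell$ pays $v/(gH)$. All other rewards are zero. Every reward lies in $[0,1]$.

For an agent that sees level $\ell$, circling forever is worth $\varrho$, leaving at $Y_\ell$ is worth $v$, and leaving at $X_\ell$ is worth

$$f=\tfrac13(H-1)(1-z).$$

Let $m^X$ and $m^Y$ be the discounted masses of first arrivals at the roundabout, at $X_\ell$ and $Y_\ell$ respectively, including the initial masses. The visible part of the incoming main lane supplies

$$h=\sum_{u=1}^{b^-}\gamma^u=(H-1)(1-z^-).$$

The passage from $I_\ell$ to the roundabout has expected discount $g$. The direct state and the other state therefore receive, respectively,

$$1+h/2\qquad\text{and}\qquad1+g(H+h)/2. \tag{5}$$

Both are at most $0.6H$. For $p\in[0,1]$, define

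$$F_X(p)=\frac{\mathbb E[(m^X+pm^Y)f]}{\mathbb E[m^X+pm^Y]},\qquad F_Y(p)=\frac{\mathbb E[(m^Y+pm^X)f]}{\mathbb E[m^Y+pm^X]} .$$

**Lemma 1:** The criterion $J$ depends only on the circling probabilities $x$ at $X_\ell$ and $y$ at $Y_\ell$. Up to factors that are positive and continuous on $[0,1]^2$, the derivatives $\partial_xJ$ and $\partial_yJ$ equal

$$\begin{aligned}A_X&=\gamma(1-y)(v-\varrho)-(1-\gamma^2y)\,(F_X(\gamma y)-\varrho),\\ A_Y&=\gamma(1-x)\,(F_Y(\gamma x)-\varrho)-(1-\gamma^2x)(v-\varrho).\end{aligned} \tag{6}$$

*Proof:* A trajectory that leaves a roundabout exits the window before it meets another roundabout or returns. Hence no other decision affects $J$, and agents that do not see level $\ell$ contribute constants.

Consider any remaining agent, and put $\kappa=1-\gamma^2xy$. Its occupancy and Bellman equations give

$$d(X_\ell)=\frac{m^X+\gamma ym^Y}{\kappa},\qquad V(Y_\ell)-\varrho=\frac{(1-y)(v-\varrho)+\gamma y(1-x)(f-\varrho)}{\kappa}.$$

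The difference between the values of circling and leaving at $X_\ell$ is

$$\gamma(V(Y_\ell)-\varrho)-(f-\varrho)=\frac{\gamma(1-y)(v-\varrho)-(1-\gamma^2y)(f-\varrho)}{\kappa}.$$

Substitution in (2) gives $A_X$. Exchanging the roles of the two states gives $A_Y$. ∎

By Lemma 1, the policy at all other states stays constant along (1).

### C. Two Sources of Loss

The first source is the average amount of reward that the agents do not see.

**Lemma 2:** If $\bar z\ge H/(3L)$, there are rewards for which every trajectory of (1) converges to a policy with loss at least $H\bar z/24$.

*Proof:* Take $v=0$ and $\varrho=\frac13(H-1)(1-\bar z/7)$. Since $F_Y\ge0$, we have $A_Y\ge(1-\gamma)\varrho>0$, and so $y\to1$. Consequently

$$A_X\to(1-\gamma^2)(\varrho-F_X(\gamma)).$$

By (5), every agent has $H/5\le m^X+\gamma m^Y\le6H/5$. Therefore

$$F_X(\gamma)\le\tfrac13(H-1)(1-\bar z/6)<\varrho,$$

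and $x\to1$.

The limit policy earns $\varrho$ from $X_\ell$, whereas leaving earns at least $\frac13(H-1)(1-\gamma^{2L})$. By (4), the difference is at least $0.3H(\bar z/7-\gamma^{2L})\ge H\bar z/24$. ∎

The second source is the correlation between what an agent sees of the incoming traffic and of the rewards. Its effect is amplified by an extra factor $H$.

**Lemma 3:** Suppose $C>0$, and put $G=\min\{H/2,\,H^2C/240\}$. There are rewards with $\varrho=v+G$ for which every trajectory with $x(0),y(0)\le1/2$ converges to $x=y=0$. The limit policy has loss at least $G-H\gamma^n$.

*Proof:* Let $\Delta=\mathbb E[m^Xf]\,\mathbb Em^Y-\mathbb E[m^Yf]\,\mathbb Em^X$. Direct expansion gives

$$F_X(p)-F_Y(p')=\frac{(1-pp')\,\Delta}{\mathbb E[m^X+pm^Y]\;\mathbb E[m^Y+p'm^X]}. \tag{7}$$

Both masses in (5) are affine in $h$, and $\operatorname{Cov}(h,f)=\frac13(H-1)^2\operatorname{Cov}(z^-,z)$. Our choice of the direct state then yields

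$$\begin{aligned}\Delta&=\operatorname{Cov}(m^X,f)\,\mathbb Em^Y-\operatorname{Cov}(m^Y,f)\,\mathbb Em^X\\&=\frac{(H-1)^2}{6}\Big(1-g+\frac{gH}2\Big)C\;\ge\;\frac{H^3C}{32}.\end{aligned}$$

For $p,p'\le1/2$ the denominator in (7) is at most $0.81H^2$, so (7) is at least $HC/35$. We can thus choose $v\in[0,H/3]$ such that

$$F_X(p)-v\ge HC/70,\qquad v-F_Y(p)\ge HC/70\qquad(0\le p\le1/2).$$

Set $\varrho=v+G\le H$. Then (6) becomes

$$\begin{aligned}A_X&=(1+\gamma y)\,G/H-(1-\gamma^2y)\,(F_X(\gamma y)-v),\\ A_Y&=(1+\gamma x)\,G/H-\gamma(1-x)\,(v-F_Y(\gamma x)).\end{aligned}$$

On $[0,1/2]^2$, both expressions are at most

$$\frac{3G}{2H}-0.45\,\frac{HC}{70}\le HC\Big(\frac1{160}-\frac{0.45}{70}\Big)<0 .$$

By (3), the square is forward invariant and $x,y\to0$.

From $Y_\ell$, the limit policy collects $v$ and then traverses $n$ states without reward. Its value is at most $v+H\gamma^n$. Circling forever earns $v+G$. ∎

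### D. Bounds for Every Design

**Theorem 1:** Let (A1)–(A3) hold, with $L\ge8H$ and $n\ge4L$. In each case below there are rewards for which the trajectory of (1) from the uniform policy converges, and its limit has at least the stated loss.

a) On $\mathcal N_{-1}$, for every design of width $L$: $\;10^{-4}\min\{H,\,H^3/L\}$.

b) On $\mathcal N_{+1}$, for every design of width $L$: $\;H^2/(72L)$.

c) On $\mathcal N_{+1}$, for the equal design: $\;10^{-3}\min\{H,\,H^2/L+H^4/L^2\}$.

*Proof:* In a window of $l\le L$ levels, at least $\min\{l,H\}\ge lH/L$ levels lie within distance $H$ of a specified end. Multiply this inequality by $q_i$ and sum over the windows. It follows that at some level $\ell$, at least a fraction $H/L$ of the covering weight has $z\ge\gamma^H>1/3$. In particular, $\bar z\ge H/(3L)$ at that level. Lemma 2 now gives b).

For a), use the same level. If $\bar z>1/6$, Lemma 2 gives loss at least $H/144$. Otherwise $C=\operatorname{Var}(z)\ge H/(36L)$. Lemma 3 then gives loss at least

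$$\min\{H/2,\;H^3/(8640L)\}-H\gamma^n,$$

and (4) completes the argument.

For c), the variable $b^-$ is uniform on $\{0,\dots,L-1\}$ and $b^+=L-1-b^-$. Using $L\ge8H$,

$$C=\Big(\frac{H(1-\gamma^L)}{L}\Big)^2-\gamma^{L-1}\ge0.97\,\frac{H^2}{L^2}. \tag{8}$$

Lemma 3 and (4) give loss at least $\frac1{251}\min\{H,H^4/L^2\}$. The larger of this bound and the bound in b) is at least the quantity in c). ∎

*Remark 1:* The networks do not depend on the design, and (1) does not depend on the Critic features. Neither knowledge of the transitions nor a better choice of features avoids Theorem 1. The ring is used in the averaging step. On an open road that step can fail for weights that grow geometrically with the level, and we make no claim for that case.

### E. Consensus Can Overturn Unanimity

**Theorem 2:** Under the assumptions of Theorem 1, use the equal design on $\mathcal N_{-1}$ with $L\le H^2/360$, or on $\mathcal N_{+1}$ with $L\le H^{3/2}/12$. There are rewards with the following properties.

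a) Circling is optimal at both states of the rewarded roundabout. Every agent that sees this roundabout, if run alone, converges to circling at both states from every initial parameter.

b) The network, started from the uniform policy, converges to leaving at both states and loses at least $0.49H$.

*Proof:* On $\mathcal N_{-1}$,

$$C=\operatorname{Var}(z)\ge\frac{H(1-\gamma^{2L})}{2L}-\frac{H^2}{L^2}\ge\frac H{3L}.$$

On $\mathcal N_{+1}$ we have (8). In both cases Lemma 3 applies with $G=H/2$, which proves b).

For these rewards $\varrho\ge H/2$. In the true MDP, leaving at either state earns at most $H/3+H\gamma^{2L}<\varrho$. So circling is optimal.

For an agent run alone, (6) holds with $F_X=F_Y=f$, and $f,v<\varrho$. If $f\le v$, then $A_X\ge(1-\gamma)(\varrho-v)>0$, so $x\to1$. It follows that $A_Y\to(1-\gamma^2)(\varrho-v)>0$, so $y\to1$. The case $f>v$ is symmetric. ∎

*Remark 2:* In Theorem 2, circling maximizes every local criterion, and hence $J$. The failure comes from a strict local maximum in $(x,y)$ that appears only when the criteria are added.

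## IV. Upper Bounds

This section allows any finite number of actions.

### A. Path Representation of the Gradient

Fix a policy $\pi$, with transition matrix $P^\pi$, and a state $s$. A *history* of age $\nu\ge0$ is a sequence $\xi=(s_0,\dots,s_\nu)$ with $s_\nu=s$. Give it the weight

$$\mu(s_0)\,\gamma^\nu\prod_{j=1}^{\nu}P^\pi(s_{j-1},s_j).$$

Let $d(s)\ge\mu(s)$ be the total weight, and draw $\xi$ with probability proportional to its weight. The histories of age $j$ have total weight at most $\gamma^j$. Hence, for real $j\ge0$,

$$\Pr\{\nu\ge j\}\le\min\{1,e^{\Lambda-1-j/H}\},\qquad E\nu\le H\Lambda. \tag{9}$$

The second bound follows by integrating the first. Splitting according to whether $\nu\ge K/2$ or $t\ge K/2$ also gives, for any $K>0$,

$$E\sum_{t\ge0}\gamma^t\,\mathbf 1\{\nu+t\ge K\}\le2He^{\Lambda-1-K/(2H)}. \tag{10}$$

Independently of $\xi$, start a trajectory at $s$ with action $a$ and then follow $\pi$. Let $\zeta_t$ list its states up to time $t$, and let $r_t$ be its reward at time $t$. Write $\Omega(\cdot)$ for the sum of $q_i$ over the agents whose regions contain all the listed states. Expanding $d_i$ and $Q_i^\pi$ in (2) over paths gives

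$$\frac{\partial J}{\partial\pi(a|s)}=d(s)\,E\sum_{t\ge0}\gamma^t\,r_t\,\Omega(\xi,\zeta_t). \tag{11}$$

This identity holds for weights of either sign.

For a one-way MDP, let $j_t\le t$ count the level advances in $\zeta_t$. For other MDPs, put $j_t=0$.

**Lemma 4:** Let $\pi$ be critical and $\lambda\in(0,1]$. Suppose that, for all $s$ and $a$, we have $E\,\Omega(\xi)\ge1/2$ and

$$0\le\lambda^{j_t}\Omega(\xi)-\Omega(\xi,\zeta_t)\le\epsilon(\nu,t).$$

Then

$$\operatorname{loss}(\pi)\le(1-\lambda)H^2+2H\max_sE\sum_{t\ge0}\gamma^t\epsilon(\nu,t).$$

*Proof:* Let $V_\lambda,Q_\lambda$ denote values when each level advance incurs an additional discount $\lambda$. Let $\bar Q(s,a)$ be (11) divided by $d(s)\,E\,\Omega(\xi)$. Put $\eta=2\max_sE\sum_t\gamma^t\epsilon(\nu,t)$.

Independence of $\xi$ and $\zeta_t$, together with $0\le r_t\le1$, gives $0\le Q_\lambda^\pi-\bar Q\le\eta$. Since $\pi$ is supported on the maximizers of $\bar Q$,

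$$Q_\lambda^\pi(s,a)\le V_\lambda^\pi(s)+\eta\qquad\text{for all }s,a.$$

Iterating this inequality along an optimal policy $\pi^*$ of the original MDP gives $V_\lambda^{\pi^*}\le V_\lambda^\pi+H\eta$. Finally, $V_\lambda^\pi\le V^\pi$ and

$$V^{\pi^*}-V_\lambda^{\pi^*}\le(1-\lambda)\sum_tt\gamma^t\le(1-\lambda)H^2 .\qquad∎$$

### B. Positive Weights

On one-way rings, the covariance in Lemma 3 can be nearly removed by making the window lengths nearly memoryless. Put $K=\lfloor L/2\rfloor$ and $\lambda_K=1-1/K$. The *graded design* uses every window of $l\le K$ levels with weight $\lambda_K^{l-1}/K^2$, and every window of $2K$ levels with weight $\lambda_K^K/K$. It has $n(K+1)$ agents.

**Theorem 3:** Let (A1)–(A3) hold, and let $\pi$ be critical.

a) Consider any MDP and any regions whose positive weights sum to one at each state. Suppose that, for every possible transition $s\to s'$, the regions containing $s$ but not $s'$ have total weight at most $\phi\le1/(2H\Lambda)$. Then $\operatorname{loss}(\pi)\le2\phi H^3$. In particular, the equal design on a two-way ring with $L\ge2H\Lambda$ gives

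$$\operatorname{loss}(\pi)\le2H^3/L .$$

b) The equal design on a one-way ring with $L\ge2H\Lambda$ gives

$$\operatorname{loss}(\pi)\le H^2/L+4\Lambda H^4/L^2 .$$

c) The graded design on a one-way ring with $L\ge12H\Lambda$ gives

$$\operatorname{loss}(\pi)\le4H^2/L .$$

*Proof:* a) Both ends of a transition carry total weight one. So the regions containing $s'$ but not $s$ also have weight at most $\phi$. A union bound along the paths gives

$$\Omega(\xi)\ge1-\phi\nu,\qquad0\le\Omega(\xi)-\Omega(\xi,\zeta_t)\le\phi t .$$

By (9), Lemma 4 applies with $\lambda=1$ and $\epsilon=\phi t$. For the equal design, $\phi=1/L$.

b) A path with $j$ level advances lies in windows of total weight $\omega(j)=(1-j/L)_+$. If $\xi$ makes $u\le\nu$ advances, then $\Omega(\xi)=\omega(u)$ and $\Omega(\xi,\zeta_t)=\omega(u+j_t)$. By (9), $E\,\omega(u)\ge1/2$.

Take $\lambda=1-1/L$. For all integers $u,j\ge0$,

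$$0\le\omega(u)\omega(j)-\omega(u+j)\le\frac{uj}{L^2},\qquad0\le\lambda^j-\omega(j)\le\frac{j^2}{2L^2}.$$

The first pair of inequalities follows by considering $u+j\le L$ and $u+j>L$ separately. The second follows from $1-j/L\le\lambda^j\le1-j/L+j^2/(2L^2)$.

Lemma 4 thus applies with $\epsilon=(\nu t+t^2/2)/L^2$. Since $\sum_tt\gamma^t\le H^2$ and $\sum_tt^2\gamma^t\le2H^3$, we obtain

$$E\sum_t\gamma^t\epsilon\le2\Lambda H^3/L^2,$$

which proves b).

c) A path with $j$ advances lies in $(l-j)_+$ windows of $l$ levels. Summing the graded weights gives

$$\omega(j)=\begin{cases}\lambda_K^j,&j\le K,\\ \lambda_K^K\,(2-j/K)_+,&j\ge K.\end{cases}$$

Hence $\omega(j+1)\le\lambda_K\omega(j)$, with equality for $j<K$. Also $\omega(u)\ge1-u/K$ and $K\ge L/3\ge4H\Lambda$.

Lemma 4 therefore applies with $\lambda=\lambda_K$ and $\epsilon=\mathbf 1\{\nu+t\ge K\}$. By (10),

$$\operatorname{loss}(\pi)\le3H^2/L+4H^2e^{-\Lambda-1}.$$

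Because $\min_s\mu(s)\le1/n$, the last term is at most $H^2/L$. ∎

### C. Signed Weights

The *signed design* gives weight $+1$ to each window of $L$ levels and weight $-1$ to each window of $L-1$ levels. It uses $2n$ agents and keeps all Critics private. The Actor recursion of [1] is unchanged except that some criterion weights are negative, and (1) remains a gradient flow.

**Theorem 4:** Let (A1)–(A3) hold on a two-way ring with $L\ge2H\Lambda$. Every critical policy of the signed design satisfies

$$\operatorname{loss}(\pi)\le2H^2e^{\Lambda-L/(2H)}.$$

*Proof:* A path that visits $j+1$ distinct levels has total weight

$$(L-j)_+-(L-1-j)_+=\mathbf 1\{j<L\}.$$

Thus $E\,\Omega(\xi)\ge1-E\nu/L\ge1/2$, and

$$0\le\Omega(\xi)-\Omega(\xi,\zeta_t)\le\mathbf 1\{\nu+t\ge L\}.$$

Apply Lemma 4 with $\lambda=1$, followed by (10). ∎

*Remark 3:* Theorems 3 and 4 cover all local maximizers of $J$ and, for two actions, all limits of convergent policy trajectories. We do not prove that every trajectory converges. The trajectories used in Theorems 1 and 2 do converge.

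## V. Conclusion

For the limit ODE of [1] under (A1)–(A3), we have established:

- a worst-case loss of order $\min\{H,H^3/L\}$ for the best positive design on two-way rings;
- a window threshold of order $H^{3/2}$ for equal windows on one-way rings, which graded windows reduce to order $H$, both up to logarithms;
- examples in which consensus overturns a correct decision that every agent concerned would learn alone;
- an exponentially accurate design with signed weights.

The upper bounds require $L$ to be at least a constant multiple of $H\Lambda$. It remains open whether the factor $\Lambda$ in Theorem 3b) is necessary, and what the signed design costs in sampling variance. Agent-specific behavior policies and nonzero terminal values also lie outside the present analysis.
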